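# Linear Quadratic Synchronization of Heterogeneous Multi-Agent Systems: A Nearly Linear Time Algorithm for Cyclic or Diagonalizable Agents

Claude

*Autonomous unpublished manuscript*

**Abstract**—The finite-horizon linear quadratic synchronization problem, with a cost that penalizes the disagreement across every edge of an undirected graph, is solved in nearly linear time for a broad class of heterogeneous agents. For $N$ agents, $|\mathcal E|$ edges and horizon $T$, a randomized algorithm reaches accuracy $\epsilon$ in $(N+|\mathcal E|)T$ arithmetic operations, up to logarithmic factors in this size and in $1/\epsilon$. This is the cost of simulating the network once. The agents must be stabilizable, and either observable from a common scalar combination of their outputs, or observable and diagonalizable. Their dimensions, individual conditioning and weighted degrees must be bounded, and the terminal weights must be positive definite. The eigenvalues may lie inside, on or outside the unit circle, and the graph needs no spectral gap. The proof reduces the problem, up to constant factors, to $O(T)$ independent static consensus problems. On connected graphs, a distributed version needs a number of communication rounds that grows only logarithmically with $T$. Finally, computing even the optimal value in almost linear time in the graph size, with subpolynomial dependence on $T/\epsilon$, would give an almost linear time algorithm for counting triangles.

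**Index Terms**—Distributed Optimization; Synchronization; Heterogeneous Systems; Laplacian Solvers.

## I. Introduction

Optimal synchronization asks a network of agents to balance control energy against the disagreement between neighbors. For linear agents and a quadratic cost, the solution is given by a Riccati equation of the dimension of the whole network. With $N$ agents and horizon $T$, the standard recursion takes $O(N^3T)$ operations. The basic computational question is whether the topology and the agent dynamics can be separated, so that only agent-sized dynamic problems remain.

For identical agents, diagonalizing the coupling matrix gives such a separation [2], [3]. Diffusive optimal couplings and suboptimal distributed gains are studied in [4], [5]. Heterogeneity destroys this decomposition. Wang, Duan, Wang and Chen [1] therefore penalize the distance of each agent from a free synchronization state, and split that problem by the alternating direction method of multipliers. They identify the Laplacian in the cost as the obstacle to order reduction, and general linear quadratic costs as a remaining challenge. Their approach has since been accelerated [6] and extended to constrained predictive control, with an $O(1/t)$ rate in the iteration count [7].

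Other scalable methods need additional structure. The locality bounds in [8] require detectability uniformly in the network size. This fails for synchronization, because the disagreement does not see a mode shared by all agents. Exact sparse implementations are known for transportation problems [9], [10]. Optimal black-box decentralized methods [11] pay the square root of a condition number. For double integrators, the condition number is at least of order $T^4$ even if each agent's own subproblem is solved exactly (Section V-A).

Static consensus problems, in contrast, can be solved in nearly linear time on every graph [12], [13]. These solvers cover single integrators, whose cost is a Laplacian form on a space-time graph, but diagonal dominance is lost at higher orders. A Fourier transform in time, as in [14], would restore it if the trajectories were periodic. However, circulant preconditioners lose their uniform guarantees when the symbol has zeros [15], which here means poles on the unit circle. No nearly linear bound appears to have been known for general networks of heterogeneous higher-order agents with such poles.

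This paper proves such a bound, with the Laplacian kept in the cost. The agents are assumed stabilizable, and either observable from a common scalar output or observable and diagonalizable. Dimensions, single-agent conditioning and weighted degrees are bounded, and terminal weights are positive definite. There are three contributions.

1. The problem is solved in nearly linear time on any topology (Theorem 2). The reason is that it separates, up to constants independent of the graph and the horizon, into single-agent filters and $O(T)$ static consensus problems (Theorem 1).
2. A deterministic distributed algorithm needs $O((\lambda^{-1/2}+\Delta)\log(NT/\epsilon))$ rounds, with messages of $O(T)$ numbers (Theorem 4). Here $\Delta$ is the diameter and $\lambda>0$ is a known lower bound on the algebraic connectivity.
3. Polynomial dependence on the horizon or the accuracy cannot be removed while keeping almost linear dependence on the graph, unless triangles can be counted in almost linear time (Theorem 5). This holds even if only the optimal value is wanted.

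Section II formulates the problem. Sections III and IV give the centralized and distributed algorithms. Section V contains two examples, the second of which gives the lower bound, and Section VI concludes.

The following notation is used. The conjugate transpose is $X^*$, and $\|w\|_X^2=w^*Xw$. The norm of a sequence is its $\ell^2$ norm. The delay operator is $(\sigma w)(k)=w(k-1)$, and $M^{(s)}$ is the $s$-th derivative of a polynomial $M$. The relation $a\lesssim b$ means $a\le Cb$, and $\asymp$ means that this holds in both directions, in the semidefinite order for Hermitian matrices. Implied constants, including those in $O(\cdot)$, depend only on the numbers $n,m,p,\gamma$ defined below.

## II. Preliminaries and Problem Formulation

The agents are
$$x_i(k+1)=A_ix_i(k)+B_iu_i(k),\qquad y_i(k)=C_ix_i(k),\qquad i=1,\dots,N, \tag{1}$$
with $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$ and $y_i\in\mathbb R^p$. They are the nodes of an undirected graph with edge set $\mathcal E$, weights $a_{ij}>0$, neighbor sets $\mathcal V_i$ and Laplacian $\mathcal L$. The synchronization state $z$ is free in a given subspace $\mathcal Z\subseteq\mathbb R^n$. With $e_i=x_i-z$ and $T\ge2$, the cost of the inputs $U$ is
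$$
\begin{aligned}
J(U,z)={}&\sum_{k=0}^{T-1}\sum_{\{i,j\}\in\mathcal E}a_{ij}\|y_i(k)-y_j(k)\|^2\\
&+\sum_{i=1}^N\Big\{\sum_{k=0}^{T-1}\big[\|e_i(k)\|_{Q_i}^2+\|u_i(k)\|_{R_i}^2\big]+\|e_i(T)\|_{P_i}^2\Big\},
\end{aligned} \tag{2}
$$
where $Q_i\succeq0$, $R_i\succ0$ and $P_i\succ0$. The second line is the cost of [1]. The first line is the coupling that obstructs order reduction. The choice $Q_i=0$ is allowed.

**Problem 1.** Given $x(0)$, minimize $J(U,z)$ over $U$ and $z\in\mathcal Z$, subject to (1).

The cost is strictly convex. Its minimizer is denoted by $(U^\star,z^\star)$ and its minimum by $J^\star$.

**Assumption 1.** Every pair $(A_i,B_i)$ is stabilizable. There is a matrix $C_0\in\mathbb R^{d\times p}$, $d\le p$, such that every pair $(H_i,A_i)$ with $H_i=C_0C_i$ is observable. Moreover, either

- (a) $d=1$, or
- (b) every $A_i$ is diagonalizable over $\mathbb C$.

Each agent fixes gains $K_i$ and $\Gamma_i$ such that $\bar A_i=A_i+B_iK_i$ is Schur stable and $F_i=A_i-\Gamma_iH_i$ is nilpotent. These gains and $C_0$ are treated as data. Let $\gamma\ge1$ bound the following quantities for every $i$:

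- the norms of $A_i,B_i,C_i,C_0,K_i,\Gamma_i,Q_i,R_i^{\pm1},P_i^{\pm1}$;
- $\sum_{k\ge0}\|\bar A_i^k\|$, and the norm of the inverse of $\sum_{k=0}^{n-1}(H_iF_i^k)^*H_iF_i^k$;
- the weighted degree $\sum_{j\in\mathcal V_i}a_{ij}$;
- in case (b), the condition number of an eigenvector matrix of $A_i$.

**Remark 1.** Case (a) contains all minimal single-output agents. If the pairs $(C_i,A_i)$ are observable and every $A_i$ is cyclic, meaning that it has one Jordan block per eigenvalue, the Hautus test shows that almost every row $C_0$ gives observability. This covers controllable single-input agents with $C_i=I$, and all the state matrices in the examples of [1].

With bounded weighted degrees, $\gamma$ does not grow with $N$ if the agent data come from a finite list. In case (a), any compact set on which Assumption 1 holds with one $C_0$ will do. No lower bound is placed on the edge weights or on the distance of the eigenvalues from the unit circle.

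Two known results will be used. The first is the fictitious space lemma of Nepomnyaschikh; see [16].

**Lemma 1.** Let $X,Y\succ0$. Suppose that $\|\Lambda c\|_X\le b\|c\|_Y$ for all $c$, and that every $w$ equals $\Lambda c$ for some $c$ with $\|c\|_Y\le b\|w\|_X$. Then
$$b^{-2}X^{-1}\preceq\Lambda Y^{-1}\Lambda^*\preceq b^2X^{-1}.$$

Indeed, $f^*\Lambda Y^{-1}\Lambda^*f=\sup_c|f^*\Lambda c|^2/\|c\|_Y^2$, while $f^*X^{-1}f=\sup_w|f^*w|^2/\|w\|_X^2$.

**Lemma 2** ([13, Theorem 1.2 and Lemma 3.3]). Let $X\succ0$ have $s$ nonzero blocks of fixed size, with $X_{ii}\succeq\sum_{j\ne i}\|X_{ij}\|I$. A randomized algorithm constructs, with high probability and in $O(s\log^3s)$ operations, a Hermitian linear operator $Z\asymp X^{-1}$ that can be applied in $O(s\log^2s)$ operations.

## III. A Centralized Algorithm with Nearly Linear Complexity

The inputs are parametrized by $v_i=u_i-K_ix_i$, collected in $V$. Let $\mathcal H\succ0$ be the matrix for which $J=\|V\|_{\mathcal H}^2$ when $x(0)=0$ and $z=0$. An approximate inverse of $\mathcal H$ is built from three parts.

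*Agent filters.* Define the following matrix polynomials of degree at most $n$:
$$g_i(\zeta)=\sum_{s=1}^nF_i^{s-1}\Gamma_i\zeta^s,\qquad \alpha_i=I_d-H_ig_i,$$
$$M_i=\operatorname{col}\big\{\alpha_i,\ Q_i^{1/2}g_i,\ \sqrt{a_{ij}}\,(C_ig_i-C_jg_j)\ \ (j\in\mathcal V_i)\big\}. \tag{3}$$
By the degree bound, their coefficients have norm $O(1)$. Let $\mathcal R$ be the space of sequences $\mathbb Z\to\mathbb C^d$ supported in $\{1,\dots,T-1\}$. For $r\in\mathcal R^N$, put
$$(\Pi r)_i(k)=-K_i\,(g_i(\sigma)r_i)(k),\qquad 0\le k<T.$$

*A common transform in time.* Fix a smooth even real function $\psi$ that vanishes outside $(-1,1)$ and satisfies $\sum_{q\in\mathbb Z}\psi(t-q)^2=1$. For the integers $q$ with $2^{|q|}<2T$, define
$$\chi_q(t)=\psi\Big(\log_2\frac{t}{T-t}-q\Big)\quad\text{for }0<t<T,$$
and $\chi_q(t)=0$ elsewhere. These windows shrink geometrically toward both ends of the horizon. Let $T_q$ be the least power of two that is at least $2^{1-|q|}T+n+1$, and let $\omega_q=e^{2\pi\mathrm i/T_q}$. For $\nu=(q,l)$ with $l\in\mathbb Z/T_q\mathbb Z$, set
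$$(Wr)_\nu=T_q^{-1/2}\sum_k\chi_q(k)\,r(k)\,\omega_q^{lk},\qquad r\in\mathcal R. \tag{4}$$
Each window covers fewer than $T_q$ consecutive integers, and $\sum_q\chi_q(k)^2=1$ for $0<k<T$. Hence $W^*W=I$. There are $O(T)$ indices $\nu$, and fast Fourier transforms apply $W$ and $W^*$ in $O(T\log T)$ operations. On $\mathcal R^N$, the transform acts on each agent separately.

*Static consensus problems.* For each $\nu=(q,l)$, define
$$D_{i\nu}=\sum_{s=-n}^nM_i(\omega_q^{l+s})^*M_i(\omega_q^{l+s}),\qquad \mathcal L_\nu=\mathcal L\otimes I_d+\operatorname{diag}\{D_{1\nu},\dots,D_{N\nu}\}, \tag{5}$$
and let $\mathcal D$ be the direct sum of the $\mathcal L_\nu$. For $c\neq0$, the polynomial $\alpha_i(\zeta)c$ equals $c$ at $\zeta=0$, so it cannot vanish at $n+1$ points. Thus $D_{i\nu}\succ0$ and $\mathcal D\succ0$.

The next theorem separates the topology from the dynamics. It is proved in the Appendix.

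**Theorem 1.** Under Assumption 1,
$$I+\Pi W^*\mathcal D^{-1}W\Pi^*\ \asymp\ \mathcal H^{-1}, \tag{6}$$
with constants that depend only on $n,m,p,\gamma$.

---

**Algorithm 1: Centralized Synchronization Control**

1. Form $\mathcal D$, and construct $Z\asymp\mathcal D^{-1}$ by Lemma 2.
2. Let $\mathcal B$ be the real part of $I+\Pi W^*ZW\Pi^*$, applied as an operator.
3. Let $z_1,\dots,z_{n'}$ be orthonormal coordinates on $\mathcal Z$. Write $\frac12\nabla_VJ=\mathcal HV-f_0-\sum_sz_sf_s$.
4. For $s=0,\dots,n'$, run $O(\log(NT/\epsilon))$ conjugate gradient steps on $\mathcal HV_s=f_s$, starting from zero, with preconditioner $\mathcal B$.
5. Put $V(z)=V_0+\sum_sz_sV_s$. Minimize the cost of $(V(z),z)$ over $z\in\mathcal Z$, and return $z$ and the corresponding inputs.

---

Operations are counted in exact arithmetic, with the window values and roots of unity available in a table.

**Theorem 2.** Let Assumption 1 hold, let $0<\epsilon<1$, and put $S=(N+|\mathcal E|)T$. With high probability, Algorithm 1 uses $O(S\log^2S\,\log(S/\epsilon))$ operations and returns $(U,z)$ with
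$$J(U,z)\le J^\star+\epsilon\big(\|x(0)\|^2+\|z^\star\|^2\big). \tag{7}$$
The implied constant depends only on $n,m,p,\gamma$.

*Proof.* The matrix $\mathcal D$ has $O(S)$ nonzero blocks, is formed in $O(S)$ operations, and satisfies the hypothesis of Lemma 2. Taking the real part of a Hermitian matrix preserves its quadratic form on real vectors. Theorem 1 therefore gives $\mathcal B\asymp\mathcal H^{-1}$.

A product with $\mathcal H$ consists of a forward simulation, a multiplication of the outputs by the Laplacian, and a backward adjoint recursion. It costs $O(S)$. A product with $\mathcal B$ costs $O(S\log^2S)$. Steps 3 and 5 need $O(1)$ evaluations of $J$ or its gradient. This proves the operation count.

Let $V_s^\star=\mathcal H^{-1}f_s$. After $t$ conjugate gradient steps,
$$\|V_s-V_s^\star\|_{\mathcal H}\le2\rho^t\|V_s^\star\|_{\mathcal H},$$
where $\rho<1$ depends only on $n,m,p,\gamma$. Since $J\ge0$, the number $\|V_s^\star\|_{\mathcal H}^2$ is at most the cost of $V=0$ in the corresponding problem. Hence $\|V_0^\star\|_{\mathcal H}^2\lesssim\|x(0)\|^2$, and $\|V_s^\star\|_{\mathcal H}^2\lesssim NT$ for $s\ge1$. The cost of $(V(z^\star),z^\star)$ exceeds $J^\star$ by
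$$\Big\|V_0-V_0^\star+\sum_sz_s^\star(V_s-V_s^\star)\Big\|_{\mathcal H}^2\lesssim\rho^{2t}\big(\|x(0)\|^2+NT\|z^\star\|^2\big).$$
Step 5 does at least as well, which gives (7). ∎

**Remark 2.** The output contains $mNT$ numbers. On graphs with $O(N)$ edges, the bound is therefore optimal up to logarithmic factors. The inputs themselves are accurate, because $\|U-U^\star\|^2\le\gamma\,(J(U,z)-J^\star)$.

## IV. A Distributed Algorithm

Assume now that the graph is connected, with $N\ge2$ and diameter $\Delta$. One agent is designated as a root, and a number $0<\lambda\le\lambda_2(\mathcal L)$ is known. In one round, each agent sends one message to each neighbor.

The main task is to replace Lemma 2. The matrices $\mathcal L_\nu$ can be nearly singular, so the synchronous directions are treated separately, by a smoothed coarse space in the manner of [17].

Put $\beta=\max_{i,\nu}\big(2\sum_ja_{ij}+\operatorname{tr}D_{i\nu}\big)$, so that $\|\mathcal L_\nu\|\le\beta\lesssim1$. Let $\kappa=\lceil\pi\sqrt{\beta/\lambda}\,\rceil$. The Fejér polynomial $\varphi$ of degree $\kappa-1$ is defined by
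$$\varphi(\beta\sin^2\theta)=\frac{\sin^2\kappa\theta}{\kappa^2\sin^2\theta}.$$
It satisfies $\varphi(0)=1$ and $0\le\varphi<1$ on $(0,\beta]$. With $\Phi_\nu=\varphi(\mathcal L_\nu)$, set
$$G_\nu=(I-\Phi_\nu)\mathcal L_\nu^{-1},\qquad h_\nu=\Phi_\nu(\mathbf 1\otimes I_d),\qquad Z_\nu=G_\nu+h_\nu(h_\nu^*\mathcal L_\nu h_\nu)^+h_\nu^*, \tag{8}$$
where $+$ denotes the pseudoinverse. The matrix $G_\nu$ is a polynomial in $\mathcal L_\nu$.

**Theorem 3.** If the graph is connected and $0<\lambda\le\lambda_2(\mathcal L)$, then $Z_\nu\asymp\mathcal L_\nu^{-1}$ with absolute constants.

*Proof.* For $t=\beta\sin^2\theta>0$, the identity $\kappa^2\csc^2\kappa\theta=\sum_{l=0}^{\kappa-1}\csc^2(\theta+l\pi/\kappa)$ gives
$$\frac{t\varphi(t)}{1-\varphi(t)}=\frac{\beta}{\sum_{l=1}^{\kappa-1}\csc^2(\theta+l\pi/\kappa)}\le\frac{\pi^2\beta}{\kappa^2}\le\lambda. \tag{9}$$
The first inequality holds because two of the $\kappa$ angles lie within $\pi/\kappa$ of a multiple of $\pi$, and one of these has $l\ne0$.

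Drop the index $\nu$ from $\Phi,G,h$. Apply Lemma 1 with $X=\mathcal L_\nu$ to the map $(w,w')\mapsto w+w'$, where $w'$ lies in the range of $h$ and the squared norm of $(w,w')$ is $\|w\|_{G^{-1}}^2+\|w'\|_X^2$. This map is bounded because $X\preceq G^{-1}$.

Given $y$, write $y=\mathbf 1\otimes c+y'$, where $y'$ has zero mean over the agents. Then $\lambda\|y'\|^2\le\|y\|_X^2$, and
$$y=w+hc,\qquad w=(I-\Phi)y+\Phi y'.$$
Here $\|(I-\Phi)y\|_{G^{-1}}^2=y^*X(I-\Phi)y\le\|y\|_X^2$. By (9), $\|\Phi y'\|_{G^{-1}}^2\le\lambda\|y'\|^2$. Hence $\|w\|_X\le\|w\|_{G^{-1}}\le2\|y\|_X$, and $\|hc\|_X\le3\|y\|_X$. This is the decomposition required by Lemma 1. ∎

---

**Algorithm 2: Distributed Synchronization Control**

1. Build a breadth-first spanning tree from the root.
2. Each agent $i$ sends the coefficients of $C_ig_i$ to its neighbors and computes its matrices $D_{i\nu}$.
3. Compute $\beta$. Then compute $h_\nu$ and $h_\nu^*\mathcal L_\nu h_\nu$ for all $\nu$ in parallel.
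4. Run steps 2–5 of Algorithm 1 with $Z$ equal to the direct sum of the $Z_\nu$. Evaluate all sums over the agents along the tree.

---

**Theorem 4.** Let Assumption 1 hold, let the graph be connected, and let $0<\lambda\le\lambda_2(\mathcal L)$. Algorithm 2 achieves (7) deterministically in
$$O\big((\lambda^{-1/2}+\Delta)\log(NT/\epsilon)\big)$$
rounds, with messages of $O(T)$ numbers. The constants depend only on $n,m,p,\gamma$.

*Proof.* Theorems 1 and 3 give $\mathcal B\asymp\mathcal H^{-1}$, so the error analysis of Theorem 2 applies. The maps $\Pi$, $W$ and their adjoints need no communication. A product with $\mathcal H$ needs one exchange of output trajectories. Applying all the $G_\nu$, or computing all the $h_\nu$, takes at most $\kappa$ rounds. A sum or maximum over the agents takes $O(\Delta)$ rounds. In each case a message holds $O(1)$ numbers per time step or per index $\nu$. The setup and each iteration therefore take $O(\kappa+\Delta)$ rounds. ∎

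## V. Examples

### A. A Homogeneous System

Consider the double integrators of [1], with
$$A_i=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B_i=\begin{bmatrix}0\\1\end{bmatrix},\qquad C_i=P_i=I_2,\quad R_i=1,\quad Q_i=0,$$
on a path with unit weights. Let $\mathcal H_0$ be the block diagonal part of $\mathcal H$, with one block per agent. Preconditioning by $\mathcal H_0$ means solving each agent's own problem exactly.

Let every position follow $w(k)=\phi(k/T)$, where $\phi$ is a fixed smooth bump supported in $[1/4,3/4]$ and $T$ is large. The inputs are second differences of $w$, so $\|V\|_{\mathcal H}^2\lesssim NT^{-4}\|w\|^2$, while $\|V\|_{\mathcal H_0}^2\ge N\|w\|^2$. The two forms agree when only one agent moves. Thus $\mathcal H_0^{-1}\mathcal H$ has condition number at least of order $T^4$.

For Algorithm 1, take $C_0=[1\ \ 0]$ and $\Gamma_i=[2\ \ 1]^*$. Then $\alpha_i=(1-\zeta)^2$ and
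$$D_{i\nu}=16\sum_{s=-2}^2\sin^4\frac{\pi(l+s)}{T_q}.$$
By Theorem 1, the condition number of $\mathcal B\mathcal H$ is bounded independently of $N$ and $T$.

### B. A Heterogeneous System

For the optimal value alone, the output size does not force a dependence on $T$. The following network of oscillators with distinct frequencies gives a conditional obstruction. The passage from a trace to a triangle count follows [18]. The classical bound for counting triangles in a graph with $e$ edges is $O(e^{1.41})$ [19], and no almost linear algorithm is known.

**Theorem 5.** Suppose that, for instances satisfying Assumption 1(b) with $n=m=p=2$, $\gamma=3$ and $\mathcal Z=\{0\}$, the value $J^\star$ can be computed within $\epsilon\|x(0)\|^2$ in $(N+|\mathcal E|)^{1+o(1)}(T/\epsilon)^{o(1)}$ operations. Then the triangles of a connected graph with $e$ edges can be counted in $e^{1+o(1)}$ operations in the same arithmetic model.

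*Proof.* Let the graph have $N_0$ vertices, with $N_0$ large, degrees $d_j$ and Laplacian $L_0$. Put $\theta=N_0^{-6}$, $T=N_0^{22}$ and $\mu=T^{-4}$. Identify $\mathbb R^2$ with $\mathbb C$. For each vertex $j$, introduce a relay and an oscillator:
$$w_j(k+1)=u_j(k),\quad w_j(0)=0;\qquad f_j(k+1)=e^{2\pi\mathrm ij/N_0}f_j(k)+u_j'(k),\quad f_j(0)=1.$$
Take $C_i=R_i=P_i=I$ and $Q_i=0$. Join each relay to its oscillator with weight $\mu$, and join the relays along the given graph with weight $(1+\mu)\theta$. The hypotheses hold with $C_0=I$, $K_i=-A_i$ and $\Gamma_i=A_i$. Let $J_\theta$ be the optimal value, and let $J_0$ be the value without the edges between relays.

Put $X=I-(I+\theta L_0)^{-1}$ and $\Psi(f)=\sum_kf(k)^*Xf(k)$. This sum and the norms of $f$ below run over $1\le k<T$. Minimizing over the relays at each time gives
$$J_\theta=\mu N_0+\min_f\Big\{J_{\rm osc}(f)+\frac{\mu}{1+\mu}\|f\|^2+\frac{\mu^2}{1+\mu}\Psi(f)\Big\},$$
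where $J_{\rm osc}$ is the input and terminal cost of the oscillators. The same formula without $\Psi$ gives $J_0$. If $f^\theta$ and $f^0$ are the two minimizers, then
$$\Psi(f^\theta)\le(1+\mu)\mu^{-2}(J_\theta-J_0)\le\Psi(f^0). \tag{10}$$

The minimizer of $J_{\rm osc}$ is $\bar f_j(k)=(1-\frac k{T+1})e^{2\pi\mathrm ijk/N_0}$. By Cauchy–Schwarz, $J_{\rm osc}(f)-J_{\rm osc}(\bar f)\ge T^{-2}\|f-\bar f\|^2$. The terms added to $J_{\rm osc}$ have a sum between $0$ and $\mu\|f\|^2$, and $\|\bar f\|^2\le N_0T$. Both minimizers are therefore within $\sqrt{N_0/T}$ of $\bar f$. Consequently, both ends of (10) are within $3N_0$ of $\Psi(\bar f)$.

Summation by parts bounds the inner product of $\bar f_j$ and $\bar f_l$ by $N_0$ for $j\ne l$. With $b=\|\bar f_1\|^2\asymp T$, it follows that
$$\Psi(\bar f)=b\operatorname{tr}X+O(N_0^3),\qquad \operatorname{tr}X=\theta\operatorname{tr}L_0-\theta^2\operatorname{tr}L_0^2+\theta^3\operatorname{tr}L_0^3+O(\theta^4N_0^5).$$
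The first two traces are determined by the degrees, and $b$ has a closed form. Computing $J_\theta$ and $J_0$ with $\epsilon=\mu^2/N_0$ thus determines the integer $\operatorname{tr}L_0^3$ within $O(1/N_0)$. This integer equals $\sum_j(d_j^3+3d_j^2)$ minus six times the number of triangles. Since $T/\epsilon$ is polynomial in $N_0\le e+1$, the claim follows. ∎

## VI. Conclusions

Under Assumption 1, with bounded agent-level constants and positive definite terminal weights, optimal synchronizing inputs for a heterogeneous network can be computed at the cost of one simulation, up to logarithmic factors. The graph enters the preconditioner only through local weights and static consensus problems, which also gives a distributed implementation.

The results are operation counts in exact arithmetic. The constants have not been optimized and may grow rapidly with the agent order. Singular terminal weights, input constraints, and networks satisfying neither (a) nor (b) are not covered.

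## Appendix: Proof of Theorem 1

The proof first replaces the state-space problem by one involving only the polynomials $M_i$, and then localizes that problem in time and frequency. Real quadratic forms are extended to complex vectors. For $r\in\mathcal R^N$, define
$$\|r\|_{\mathcal M}^2=\sum_i\|M_i(\sigma)r_i\|^2+\sum_{\{i,j\}\in\mathcal E}a_{ij}\|r_i-r_j\|^2.$$

**Lemma 3.** One has $\|V\|_{\mathcal H}\lesssim\|V\|$ and $\|\Pi r\|_{\mathcal H}\lesssim\|r\|_{\mathcal M}$. Moreover, for every $V$ there is $r\in\mathcal R^N$ with $\|V-\Pi r\|+\|r\|_{\mathcal M}\lesssim\|V\|_{\mathcal H}$.

*Proof.* Since $x_i(k+1)=\bar A_ix_i(k)+B_iv_i(k)$ and $x_i(0)=0$, the norms of $x_i$ and $u_i$ over the horizon are $O(\|v_i\|)$. With the degree bound, this proves the first claim.

Given $r$, put $\xi_i=g_i(\sigma)r_i$ and $\eta_i=\alpha_i(\sigma)r_i=r_i-H_i\xi_i$. These are the state and the innovation of a deadbeat observer driven by $r_i$. Since $F_i^n=0$, for all $k\in\mathbb Z$,
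$$\xi_i(k+1)=F_i\xi_i(k)+\Gamma_ir_i(k)=A_i\xi_i(k)+\Gamma_i\eta_i(k). \tag{11}$$
Also $\xi_i(0)=0$. For $k\ge T$, one has $\xi_i(k)=F_i^{k-T}\xi_i(T)$ and $\eta_i(k)=-H_i\xi_i(k)$. Observability then gives
$$\sum_{k\ge T}\|\eta_i(k)\|^2\asymp\|\xi_i(T)\|^2\asymp\sum_{k\ge T}\|\xi_i(k)\|^2. \tag{12}$$
The identities
$$
\begin{aligned}
C_i\xi_i-C_j\xi_j&=(C_ig_i-C_jg_j)(\sigma)r_i+C_jg_j(\sigma)(r_i-r_j),\\
r_i-r_j&=C_0(C_i\xi_i-C_j\xi_j)+\eta_i-\eta_j,
\end{aligned}
$$
together with the degree bound, show that
$$\|r\|_{\mathcal M}^2\asymp\sum_i\big(\|\eta_i\|^2+\|Q_i^{1/2}\xi_i\|^2\big)+\sum_{\{i,j\}\in\mathcal E}a_{ij}\|C_i\xi_i-C_j\xi_j\|^2. \tag{13}$$
In what follows, $\delta_i=x_i-\xi_i$ on $0\le k\le T$, so $\delta_i(0)=0$.

For $V=\Pi r$, the input is $u_i=K_i\delta_i$, and (11) gives $\delta_i(k+1)=\bar A_i\delta_i(k)-\Gamma_i\eta_i(k)$. Hence $\|u_i\|+\|\delta_i\|\lesssim\|\eta_i\|$. Substitute $x_i=\xi_i+\delta_i$ in (2), and use (12) for the terminal term. By (13), the second claim follows.

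Conversely, given $V$, take $r_i(k)=H_ix_i(k)$ for $0\le k<T$, and zero otherwise. Then $r_i\in\mathcal R$, and (11) gives $\delta_i(k+1)=F_i\delta_i(k)+B_iu_i(k)$. Hence $\|\delta_i\|\lesssim\|u_i\|$. For $0\le k<T$,
$$v_i-(\Pi r)_i=u_i-K_i\delta_i,\qquad \eta_i=H_i\delta_i,\qquad \xi_i=x_i-\delta_i.$$
Thus $\|V-\Pi r\|^2$ and the terms of (13) with $k<T$ are $O(\|V\|_{\mathcal H}^2)$. By (12), the terms with $k\ge T$ are $O(\sum_i\|x_i(T)-\delta_i(T)\|^2)$. This is also $O(\|V\|_{\mathcal H}^2)$, because $P_i\succeq\gamma^{-1}I$. ∎

The localization uses classical tools: smooth local Fourier expansions [20], and the control of the derivatives of a polynomial operator by the operator itself, which goes back to Hörmander [21]. Related estimates for polynomial weights appear in [22]. The required statements are proved in full.

**Lemma 4.** Let $w$ be a finitely supported sequence that vanishes for $k\le0$. Let $\rho\in\mathbb C$, and let $f=(\sigma-\rho)w$ or $f=(1-\rho\sigma)w$. For each integer $s\ge1$,
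$$\|k^{-s}w\|\le C_s\|k^{1-s}f\|,$$
where the norms are over $k\ge1$ and $C_s$ depends only on $s$.

*Proof.* The main step is the bound
$$|w(k)|\le e^2\sum_{l\ge1}e^{-l/k}|f(l)|. \tag{14}$$
Let $f=(\sigma-\rho)w$. If $|\rho|<e^{-1/k}$, use $w(k)=\sum_{l>k}\rho^{l-k-1}f(l)$. Otherwise, use $w(k)=-\sum_{l=1}^k\rho^{l-k-1}f(l)$. In either formula, each coefficient has modulus at most $e^{(k+1-l)/k}$, which gives (14).

Now let $f=(1-\rho\sigma)w$. If $|\rho|\ge1$, then $f=-\rho(\sigma-1/\rho)w$, and the previous case applies. If $|\rho|<1$, then $|w(k)|\le\sum_{l\le k}|f(l)|$, which again gives (14).

Since $(1+t)t^{s-1}e^{-t}$ is bounded for $t\ge0$, (14) implies
$$k^{-s}|w(k)|\le C_s'\sum_{l\ge1}\frac{l^{1-s}|f(l)|}{k+l}.$$
By Hilbert's inequality, the matrix $(1/(k+l))$ has norm at most $\pi$ on $\ell^2$. ∎

**Lemma 5.** Under Assumption 1, for every $i$, every coefficient array $c$ and every $r\in\mathcal R$,
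$$\|M_i(\sigma)W^*c\|^2\lesssim\sum_\nu\|c_\nu\|_{D_{i\nu}}^2,\qquad \sum_\nu\|(Wr)_\nu\|_{D_{i\nu}}^2\lesssim\|M_i(\sigma)r\|^2. \tag{15}$$

*Proof.* The index $i$ is dropped.

*Step 1: the windows.* Put $\ell_q=2^{-|q|}T$, so that $\ell_q\asymp T_q$. For $q\le0$, the support of $\chi_q$ satisfies $\ell_q/3\le t\le2\ell_q$ and $T-t\ge T/3$. The chain rule and the symmetry $\chi_q(T-t)=\chi_{-q}(t)$ therefore give, for all $q$,
$$|(\sigma-1)^s\chi_q|\le\sup_t|\chi_q^{(s)}(t)|\lesssim T_q^{-s},\qquad 0\le s\le n. \tag{16}$$
At most two windows are nonzero at any integer. Their integer supports, enlarged by $n$ on each side, thus overlap at most $2(2n+1)$ times. Expanding $\sigma^l=(1+(\sigma-1))^l$ gives the Leibniz rule
$$M(\sigma)(\chi w)=\sum_{s=0}^n\frac1{s!}\big((\sigma-1)^s\chi\big)\,\sigma^sM^{(s)}(\sigma)w. \tag{17}$$

*Step 2: the weights.* For $\nu=(q,l)$, consider the vector polynomial $t\mapsto M(\omega_q^l(1+t/T_q))c_\nu$. Its squared norms at the points $t_s=T_q(\omega_q^s-1)$, $|s|\le n$, sum to $\|c_\nu\|_{D_\nu}^2$. These points have modulus at most $2\pi n$, and $t_0,\dots,t_n$ are at least $4$ apart. By Lagrange interpolation, this sum is comparable to the sum of the squared norms of the coefficients:
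$$\|c_\nu\|_{D_\nu}^2\asymp\sum_{s=0}^nT_q^{-2s}\|M^{(s)}(\omega_q^l)c_\nu\|^2.$$
Define the $T_q$-periodic sequence $w_q(k)=T_q^{-1/2}\sum_lc_{q,l}\omega_q^{-lk}$. Parseval's identity gives
$$\sum_l\|c_{q,l}\|_{D_{q,l}}^2\asymp\sum_{s=0}^nT_q^{-2s}\|M^{(s)}(\sigma)w_q\|_{\rm per}^2, \tag{18}$$
where $\|\cdot\|_{\rm per}$ is the norm over one period.

*Step 3: the first inequality.* One has $W^*c=\sum_q\chi_qw_q$. Each sequence $(\sigma-1)^s\chi_q$ with $s\le n$ is supported in fewer than $T_q$ consecutive integers. By (16) and (17), $\|M(\sigma)(\chi_qw_q)\|^2$ is at most a constant times the right side of (18). Summing over $q$ with bounded overlap proves the first inequality in (15).

*Step 4: a Hardy inequality at both ends.* Define the reflections $\check r(k)=r(T-k)$ and $\check M(\zeta)=\zeta^nM(1/\zeta)$. They satisfy $\|\check M(\sigma)\check r\|=\|M(\sigma)r\|$. The claim is that
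$$\|k^{-s}M^{(s)}(\sigma)r\|\lesssim\|M(\sigma)r\|,\qquad 0\le s\le n, \tag{19}$$
and that the same holds for $(\check M,\check r)$.

In case (a), each nonzero row of $M$ or $\check M$ is a scalar polynomial $a=a_0\prod_l(\zeta-\rho_l)$. Its $s$-th derivative is a sum of at most $n^s$ polynomials, each obtained by deleting $s$ factors. Restore these factors one at a time by Lemma 4. This gives $\|k^{-s}a^{(s)}(\sigma)w\|\lesssim\|a(\sigma)w\|$ for $w\in\mathcal R$. Summing the squares over the rows proves the claim.

In case (b), take $\xi$ and $\eta$ as in (11), and put $\tilde\xi(k)=\xi(T+n-k)$. Both $\xi$ and $\tilde\xi$ have finite support in $k\ge1$. By (11),
$$\|(I-A\sigma)\xi\|=\|(\sigma I-A)\tilde\xi\|=\|\Gamma\eta\|.$$
Apply Lemma 4 with $s=1$ to each coordinate in an eigenbasis of $A$. This gives $\|k^{-1}\xi\|+\|k^{-1}\tilde\xi\|\lesssim\|\eta\|$. Since $r=H\xi+\eta$, and $T+n-k\le(n+1)(T-k)$ for $k<T$,
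$$\|k^{-1}r\|+\|k^{-1}\check r\|\lesssim\|\eta\|\le\|M(\sigma)r\|.$$
For $s\ge1$, the operator $M^{(s)}(\sigma)$ is a causal filter of degree at most $n$ with bounded coefficients. Hence $\|k^{-s}M^{(s)}(\sigma)r\|\lesssim\|k^{-1}r\|$, and likewise for $(\check M,\check r)$. The claim follows.

*Step 5: the second inequality.* For $c=Wr$, the sequence $w_q$ is the periodization of $\chi_qr$. By the choice of $T_q$, the periodic copies remain disjoint after filtering, so
$$\|M^{(s)}(\sigma)w_q\|_{\rm per}=\|M^{(s)}(\sigma)(\chi_qr)\|.$$
Let $q\le0$, and let $I_q$ be the set of positive integers within distance $n$ of the integer support of $\chi_q$. Then $k\le T_q$ on $I_q$. Applying (17) to each $M^{(s)}$, and using (16) and (18), gives
$$\sum_l\|c_{q,l}\|_{D_{q,l}}^2\lesssim\sum_{s=0}^n\sum_{k\in I_q}T_q^{-2s}\|(M^{(s)}(\sigma)r)(k)\|^2\le\sum_{s=0}^n\sum_{k\in I_q}k^{-2s}\|(M^{(s)}(\sigma)r)(k)\|^2.$$
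By bounded overlap and (19), the sum over $q\le0$ is $O(\|M(\sigma)r\|^2)$.

For $q>0$, one has $(W\check r)_{-q,-l}=\omega_q^{-lT}(Wr)_{q,l}$. Moreover, the weight (5) formed from $\check M$ at $(-q,-l)$ equals the weight formed from $M$ at $(q,l)$. The same argument applied to $(\check M,\check r)$ bounds the sum over $q>0$. ∎

*Proof of Theorem 1.* The transform $W$ is an isometry and is the same for all agents. On every edge, therefore,
$$\|Wr_i-Wr_j\|=\|r_i-r_j\|,\qquad \|W^*c_i-W^*c_j\|\le\|c_i-c_j\|.$$
Square these relations, multiply by $a_{ij}$, and add them to the inequalities (15) for all agents. This gives
$$\|W^*c\|_{\mathcal M}\lesssim\|c\|_{\mathcal D},\qquad \|Wr\|_{\mathcal D}\lesssim\|r\|_{\mathcal M}. \tag{20}$$

Define $\Lambda(V',c)=V'+\Pi W^*c$. By Lemma 3 and (20),
$$\|\Lambda(V',c)\|_{\mathcal H}\lesssim\|V'\|+\|c\|_{\mathcal D}.$$
Given $V$, take $r$ from Lemma 3, and put $V'=V-\Pi r$ and $c=Wr$. Since $W^*W=I$, one has $\Lambda(V',c)=V$. By Lemma 3 and (20) again, $\|V'\|+\|c\|_{\mathcal D}\lesssim\|V\|_{\mathcal H}$. Lemma 1, with $X=\mathcal H$ and $Y=\operatorname{diag}\{I,\mathcal D\}$, gives (6). ∎
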